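# How Does the Condition Number Affect Multiserver Convex Chasing?

Claude

*Autonomous unpublished manuscript*

## Abstract

In multiserver convex chasing, an online learner maintains $k$ models, serves each arriving convex loss with the best of them, and pays for the distance that the models move. For losses with condition number $\kappa$, the optimal dimension-free competitive ratio with one model is $\Theta(\kappa^{1/3})$. With two or more models, the best known guarantee is linear in $\kappa$. We determine the dependence on $\kappa$, up to logarithmic factors, for every fixed $k\ge2$. Specifically, we prove that (i) every deterministic algorithm has ratio $\Omega(\kappa/\log\kappa)$, and (ii) the optimal randomized ratio lies between $\Omega(\sqrt\kappa)$ and $O(\sqrt{\kappa\log\kappa})$. The upper bound holds on all of $\mathbb R^d$ and does not depend on the dimension, the horizon or the scale of the losses.

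## 1 Introduction

Learning systems that face a varied stream of tasks often keep several models and hand each task to the model that suits it best. When the stream drifts, the models must be updated, and updates are costly. *Multiserver convex chasing* (Bubeck et al., 2021) formalizes this trade-off. A learner controls $k$ points, called servers. It sees a convex loss, moves its servers, and pays their movement plus the smallest loss among them. It is compared with the best sequence of moves in hindsight. The problem includes the Euclidean $k$-server problem and online $k$-means with moving centers.

For general convex losses, no algorithm is competitive, even with two servers in the plane. Conditioning restores competitiveness. If every loss has condition number at most $\kappa$, then ratio $O(k^2\kappa)$ is achievable in every dimension (Bubeck et al., 2021).

However, the algorithm behind this bound only moves servers to minimizers of the losses, and does not exploit the difference between steep and flat directions. With one server, exploiting that difference lowers the ratio from $O(\kappa)$ to $O(\sqrt\kappa)$ (Argue et al., 2020a), and then to the optimal $\Theta(\kappa^{1/3})$ (He et al., 2026). Those arguments use convexity, which is lost once the learner pays a minimum over servers. To our knowledge, no exponent between $1/3$ and $1$ had been ruled out for any $k\ge2$.

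In this work, we determine the exponent. For every fixed $k\ge2$, our results are as follows (informal):

I. *Deterministic algorithms:* the ratio is $\tilde\Theta(\kappa)$. The same holds for randomized algorithms against an adaptive adversary (Theorem 1).

II. *Randomized algorithms:* against an oblivious adversary, the ratio is $\tilde\Theta(\sqrt\kappa)$ (Theorems 2 and 3).

**Summary – The price of a second server.** A second server raises the exponent of $\kappa$ from $1/3$ to $1/2$ for randomized algorithms, and to $1$ for deterministic ones. Randomization gives no benefit with one server, but gives a polynomial benefit with two.

### 1.1 Related work

Friedman and Linial (1993) introduced convex chasing with one server. For general losses, the optimal ratio is linear in the dimension (Argue et al., 2020b; Sellke, 2020; Christianson, 2026). Argue et al. (2020a) proved dimension-free bounds of $O(\sqrt\kappa)$ and $\Omega(\kappa^{1/3})$, and He et al. (2026) closed this gap.

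The closest work is Bubeck et al. (2021). Their $O(k^2\kappa)$ bound holds against adaptive online adversaries, and they also obtain deterministic ratio $O(\kappa)$ for fixed $k$. They ask whether the dependence on $k$ improves against oblivious adversaries. We show that the dependence on $\kappa$ does. Coester et al. (2026) study competitive clustering with movement costs.

Several of our tools have earlier origins. Our lower bounds combine the hypercube requests of Friedman and Linial (1993) with the observation of Bubeck et al. (2021) that two servers can simulate a nonconvex constraint. Our algorithm uses the latter paper's reduction from $k$-means to $k$-server. It guesses the update times of a perceptron, as Ben-David et al. (2009) do for mistake-bounded learners. It combines these guesses by exponential weights with movement costs, following Herbster and Warmuth (1998), Blum and Burch (2000) and Bubeck et al. (2019). The main new difficulty is that different servers operate at unrelated, unbounded and changing scales.

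## 2 Problem Setup: Chasing with Several Servers

A configuration is a tuple $X=(x^1,\dots,x^k)$ of points in $\mathbb R^d$, with norm $\|X\|=\sum_j\|x^j\|_2$. We write $f(X)=\min_j f(x^j)$. Likewise, the distance from a point or set to $X$ is its distance to the nearest server.

Starting from $X_0$, the algorithm sees a request $f_t:\mathbb R^d\to[0,\infty)$ and then chooses $X_t$. Its cost is
$$\sum_{t=1}^T\big(\|X_t-X_{t-1}\|+f_t(X_t)\big).$$
Let $\mathrm{OPT}$ be the smallest possible cost from $X_0$. An algorithm is $\gamma$-competitive if its expected cost is at most $\gamma\,\mathrm{OPT}$ plus a constant independent of the requests.

**Requests.** Fix $\kappa\ge2$. Each $f_t$ is $2\alpha_t$-strongly convex and $2\kappa\alpha_t$-smooth, where the *weight* $\alpha_t>0$ is arbitrary. Let $v_t$ be its minimizer. Subtracting $f_t(v_t)$ changes every solution's cost equally, so we assume $f_t(v_t)=0$. Then
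$$\alpha_t\|x-v_t\|^2\le f_t(x)\le\kappa\alpha_t\|x-v_t\|^2,\qquad \|\nabla f_t(x)\|^2\le4\kappa\alpha_tf_t(x).\tag{1}$$
In particular, $\sqrt{f_t}$ is $\sqrt{\kappa\alpha_t}$-Lipschitz, so
$$f_t(x)\le2f_t(y)+2\kappa\alpha_t\|x-y\|^2.\tag{2}$$

**Adversaries.** An *oblivious* adversary fixes the requests in advance. An *adaptive online* adversary sees the algorithm's past moves. It must serve the requests online with its own hidden servers, and its expected cost replaces $\mathrm{OPT}$.

**Notation.** Let $\Gamma=\sqrt{\kappa\ln\kappa}$, so $1<\Gamma\le\kappa$. A *scale* is an integer power of two. For a sequence $s_t$ and a set of times $I$, write $s(I)=\sum_{t\in I}s_t$. In Section 4 and its proofs, $O(\cdot)$ hides factors depending only on $k$.

## 3 Lower Bounds

A single server can hedge among possible locations of the offline server by moving to their average. We show that with two servers, the adversary can prevent this.

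### 3.1 Forcing a commitment

A *code* is a set $\mathcal C\subseteq\{\pm d^{-1/2}\}^d$ whose distinct elements have inner product at most $1/2$. By Hoeffding's inequality, each word excludes at most an $e^{-d/8}$ fraction of the cube. Greedy selection therefore gives a code of size at least $e^{d/8}$.

For a closed convex set $K$ with minimum-norm point $v$, define the request
$$g_{K,\alpha}(x)=\alpha\big(\|x-v\|^2+(\kappa-1)\operatorname{dist}(x,K)^2\big).$$
It is $2\alpha$-strongly convex and $2\kappa\alpha$-smooth. Given a nonempty $\mathcal C'\subseteq\mathcal C$, consider the following $N=2d+k-1$ sets:

- the $2d$ hyperplanes $\{x:x_l=\pm d^{-1/2}\}$;
- the convex hull of $\mathcal C'$;
- the *parking points* $10i\cdot\mathbf 1$, for $i=1,\dots,k-2$.

A *round for $\mathcal C'$* makes $N$ passes through these sets, requesting $g_{K,1/(\kappa N)}$ for each set $K$.

**Lemma 1.** *(a) For $z\in\mathcal C'$, a stationary configuration occupying $z$, $-z$ and the parking points pays at most $(2d+1)/\kappa$ in a round for $\mathcal C'$.*

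*(b) Every configuration $X$ determines a set $\mathcal N(X)$ of at most two codewords with the following property. If $\mathcal C'\cap\mathcal N(X)=\emptyset$, every way of serving a round for $\mathcal C'$ from $X$ costs more than $10^{-4}$.*

### 3.2 The cost of finding a codeword

The adversary now eliminates codewords while keeping two servers at a surviving pair $\pm z$. The following results are proved in Appendix A. Their hidden constants are absolute.

**Theorem 1.** *For every $k\ge2$ there is a dimension $d=O(\log\kappa)$ in which every deterministic algorithm has ratio $\Omega(\kappa/\log\kappa)$. The same bound holds for randomized algorithms against adaptive online adversaries.*

**Theorem 2.** *For every $k\ge2$ there is a dimension $d=O(\sqrt\kappa)$ in which every randomized algorithm has ratio $\Omega(\sqrt\kappa)$ against oblivious adversaries.*

**Interpretation: rounds trade off against dimension.** The offline solution can afford about $\kappa/d$ rounds at constant cost. An adaptive adversary deletes only the algorithm's guesses, so $n$ rounds need $d\approx\log n$. An oblivious adversary deletes a constant fraction of the code in each round, so it needs $d\approx n$.

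## 4 A Randomized Algorithm

We next match Theorem 2 up to a factor of $\sqrt{\log\kappa}$.

**Theorem 3.** *For every $k$ there is a constant $C_k$ with the following property. For every $d$ and $\kappa\ge2$, there is a randomized online algorithm whose expected cost on every fixed request sequence is at most*
$$C_k\sqrt{\kappa\ln\kappa}\cdot\mathrm{OPT}.$$

To see where the rate comes from, suppose that an offline server stays in a known ball of radius $R$ and serves requests of total weight $1/R$. A perceptron imitates it to accuracy $\epsilon R$ using $O(\epsilon^{-2})$ updates, at additional service cost $O(\kappa\epsilon^2R)$. If each update can be guessed with probability $\kappa^{-O(1)}$, then finding the right guesses by exponential weights costs $O(R\epsilon^{-2}\log\kappa)$. Balancing these terms gives $O(\Gamma R)$. The rest of this section removes the suppositions in this calculation. Proofs are in Appendices B and C.

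### 4.1 Locations and scales

We first maintain $k$ virtual points called *anchors*, using the reduction of Bubeck et al. (2021).

**Lemma 2.** *There is a randomized online sequence $A_t=(a_t^1,\dots,a_t^k)$ with $A_0=X_0$ such that the quantities*
$$r_t=\operatorname{dist}(v_t,A_t),\qquad s_t=\|A_t-A_{t-1}\|+\alpha_tr_t^2$$
*satisfy $\mathbb E\,s([T])=O(\mathrm{OPT})$.*

From now on we condition on the anchors. An offline server can be at any distance from them, but a short list of scales suffices at each time.

**Lemma 3.** *One can maintain online sets $L_t$ of $O(\kappa\log\kappa)$ scales such that:*

*(a) If two anchors have distance in $[R/10,2R]$ at time $t$, for a scale $R$, then $R\in L_t$.*

*(b) There is an offline solution $Y_t=(y_t^1,\dots,y_t^k)$, with $Y_0=X_0$ and cost $O(\mathrm{OPT}+s([T]))$, such that for all $t$ and $j$, the set $L_t$ contains every scale between $\operatorname{dist}(y_t^j,A_t)$ and $10\operatorname{dist}(y_t^j,A_t)$.*

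### 4.2 Combining candidates

The next two lemmas concern trajectories $Z_t$ in a normed space. A trajectory starts at the origin and pays $\|Z_t-Z_{t-1}\|+\phi_t(Z_t)$, where the finite nonnegative function $\phi_t$ is revealed before the move. Convexity is not required.

**Lemma 4.** *Given $w$ online trajectories, there is a deterministic online algorithm that always occupies one of them and, up to any time, pays at most $2wV+11w\Delta$. Here $V$ is the least cost up to that time of a path that may switch among the trajectories, and $\Delta$ is the sum over those steps of the largest movement of any trajectory.*

A *candidate* has a starting time, a radius $D>0$ and a random *seed*. Given its seed, it is a randomized online algorithm that starts at the origin and stays within distance $D$ of it.

**Lemma 5.** *Suppose that at most $N$ candidates start at each time. There are numbers $\lambda_t\in[0,\phi_t(0)]$ and a randomized online algorithm, always at the origin or at a candidate's position, such that:*

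*(a) Its expected cost up to any time is at most $6\sum_t\lambda_t$, summed up to that time.*

*(b) Let $P$ be an interval. Suppose that for every $u\in P$, a candidate of radius $D$ starts at $u$ and, for a set of seeds of probability at least $e^{-\beta}$, has conditional expected cost at most $V$ through the end of $P$. Then*
$$\lambda(P)\le V+D\big(\beta+\ln(N+1)\big).$$

### 4.3 The recursion

We define a procedure $\mathrm{Chase}_h(J,\iota,Q,c)$, which may start at any time. Its arguments are a depth $h$, a set $J\subseteq[k]$ of servers, a map $\iota:J\to[k]$ attaching them to anchors, a ceiling $Q\in(0,\infty]$, and an online sequence $c_t\in[0,\infty]$. The number $c_t$ is the price of serving request $t$ without the servers in $J$.

Let $A_t^\iota=(a_t^{\iota(j)})_{j\in J}$. The procedure chooses a displacement $Z_t$ and places its servers at $A_t^\iota+Z_t$. We measure its cost as in Section 4.2, with
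$$\phi_t(Z)=\min\{c_t,\ f_t(A_t^\iota+Z)\}.$$
If $J=\emptyset$, this means $\phi_t=c_t$.

If $h=0$ or $J=\emptyset$, the procedure stays at the origin. Otherwise it applies Lemma 5 to the candidates below. They are started at every time $u$, for every $R\in L_u$ with $R\le4Q$. Each has radius $K_hR$, where $K_0=0$ and $K_h=4K_{h-1}+4k$. Whenever a candidate's prescribed displacement exceeds its radius, it plays the origin instead. Thus the procedure's displacement is always at most $4K_hQ$.

**Jump.** Move to a minimizer of $\phi_u$ over $\|Z\|\le kR$ and stay there.

**Reattach$(\iota')$, for each $\iota':J\to[k]$.** Place the servers as $\mathrm{Chase}_{h-1}(J,\iota',R/100,c)$ does.

**Learn$(b)$, for each $b\in J$.** Set
$$\epsilon=10^{-4}\Big(\frac{\ln\kappa}{\kappa}\Big)^{1/4},\qquad n=\lceil17/\epsilon^2\rceil,\qquad M=B\kappa^2/R,$$
where $B\ge1$ depends only on $k$ and is fixed in Appendix C. This candidate has four components.

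1. *Backup.* Apply Lemma 4 to the trajectories $A_t^{\iota'}-A_t^\iota$, over all $\iota'$ with $\|a_u^{\iota'(j)}-a_u^{\iota(j)}\|\le3R$ for every $j\in J$. Let $F_t$ be the resulting algorithm's cost from $u$ through $t$. Times with the same value of $\lfloor F_t/R\rfloor$ form a *cell*. The seed flags each cell independently with probability $1/\kappa$. All steps of a flagged cell, except its first, are *backup steps*.

2. *Filter.* Request $t$ is *retained* if $\alpha_t\le125/R$ and at least one of the following holds:
   - $r_t>\epsilon R$;
   - the earlier requests in its cell whose minimizers had the same nearest anchor have total weight at most $1/(\epsilon^2R)$. Anchors are identified, and ties broken, by index.

3. *Perceptron.* Lay the retained requests end to end on $[0,\infty)$, giving request $t$ an interval of length $\alpha_t$. The seed contains independent uniform variables $\nu\in\{0,\dots,n\}$ and $\xi_1,\dots,\xi_n\in[0,M]$. Let $\mathcal B$ be the ball of radius $2R$ about $a_u^{\iota(b)}$, and start a point $x$ at its center. Sweep the half-line as requests arrive. On meeting one of $\xi_1,\dots,\xi_\nu$ in the interval of request $t$, make the projected step
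$$x\leftarrow\Pi_{\mathcal B}\Big(x-\frac{\epsilon R}{4}\,\frac{\nabla f_t(x)}{\|\nabla f_t(x)\|}\Big),$$
unless the gradient is zero. For a retained request, let $x_t$ minimize $f_t$ among the values taken by $x$ on its interval. For any other request, let $x_t$ be the current value of $x$.

4. *Remaining servers.* Run $\mathrm{Chase}_{h-1}(J\setminus\{b\},\iota,\min\{Q,R\},c')$, where $c_t'=0$ at backup steps and $c_t'=\min\{c_t,f_t(x_t)\}$ otherwise.

At backup steps, Learn$(b)$ follows the backup. At other steps, it puts server $b$ at $x_t$ and follows the recursive call with the other servers.

The algorithm of Theorem 3 is $\mathrm{Chase}_{h}([k],\mathrm{id},\infty,\infty)$ with $h=k+\binom k2$.

**Remark 1.** The filter is needed because requests near an anchor can have unbounded total weight at no offline cost. Without it, the probability of guessing a useful update could be arbitrarily small. The backup covers the few cells in which the filter may discard a request that server $b$ has to serve.

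## 5 Discussion

For every fixed $k\ge2$, the exponent of $\kappa$ is $1$ for deterministic algorithms and $1/2$ for randomized algorithms against an oblivious adversary. Gaps of $\log\kappa$ and $\sqrt{\log\kappa}$, respectively, remain. Our algorithm is not computationally efficient, and our constant $C_k$ grows faster than exponentially, so Theorem 3 improves on $O(k^2\kappa)$ when $\kappa$ is large relative to $k$. We leave the optimal joint dependence on $k$ and $\kappa$ open.

## A Proofs for Section 3

### A.1 Proof of Lemma 1

If $y\in K$, then $g_{K,\alpha}(y)=\alpha\|y-v\|^2\le\alpha\|y\|^2$, since $v$ is the projection of the origin onto $K$. Each hyperplane contains $z$ or $-z$, the hull contains $z$, and the parking requests cost zero. This proves (a).

For (b), if every parking point has a server of $X$ within distance $1$, let $\mathcal N(X)$ contain the codewords at distance less than $1/2$ from $X$. Otherwise let $\mathcal N(X)=\emptyset$. Distinct codewords are at least $1$ apart and parked servers are far from the code, so $|\mathcal N(X)|\le2$.

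Let $\delta=1/50$, and suppose the round is served at cost at most $\delta^2/4=10^{-4}$. Some pass costs at most $\delta^2/(4N)$. Let $X'$ be the configuration at its start, and let $X_K$ be the configuration that serves set $K$ in that pass. Since $g_{K,1/(\kappa N)}\ge\operatorname{dist}(\cdot,K)^2/N$,
$$\sum_K\operatorname{dist}(X',K)^2\le2\sum_K\operatorname{dist}(X_K,K)^2+2N\Big(\frac{\delta^2}{4N}\Big)^2\le\delta^2.$$
Thus $k-2$ servers of $X'$ are within $\delta$ of the parking points. The other two attain all the remaining distances.

Let $V_l$ be the sum of the squared distances from $X'$ to the two hyperplanes for coordinate $l$. If one server is nearest to both, then $V_l\ge2/d$. Otherwise each of the two servers is within $\sqrt{V_l}$ of one of them. In either case, both servers satisfy $|x_l|+\sqrt{V_l}\ge d^{-1/2}$. Since $\sum_lV_l\le\delta^2$, both have norm at least $1-\delta$.

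One of them is within $\delta$ of a convex combination $\bar z=\sum_{z\in\mathcal C'}p_zz$. By the code property,
$$(1-2\delta)^2\le\|\bar z\|^2\le\tfrac12+\tfrac12\sum_zp_z^2\le\tfrac12+\tfrac12\max_zp_z.$$
Hence some $z\in\mathcal C'$ has $p_z\ge1-8\delta$, and the server is within $17\delta$ of $z$. Since $\|X-X'\|\le10^{-4}$, we conclude that $z\in\mathcal N(X)$. ∎

### A.2 Proofs of Theorems 1 and 2

We use epochs of at most $n$ rounds, where $n(2d+1)\le\kappa$ and some codeword $z$ belongs to the set of every round. After an initial move, the offline solution pays at most $5$ per epoch: at most $4$ to reach $\pm z$ and at most $1$ for service. We show that the algorithm pays $\Omega(n)$ per epoch in expectation, whatever the history. Repeating epochs overcomes any additive constant. We may assume that $\kappa$ is large enough that $n\ge1$.

For Theorem 1, take $d=\lceil8\ln(4\kappa)\rceil$ and $n=\lfloor\kappa/(2d+1)\rfloor$. There is a code of size at least $4n$. The adversary chooses $z$ uniformly from it and moves to $\pm z$. Before each round, it deletes $\mathcal N(X)$ from the surviving set, where $X$ is the algorithm's configuration. If this would delete $z$, it ends the epoch. Otherwise it plays a round for the surviving set.

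Consider the same interaction without the stopping rule. It deletes at most $2n$ words, independently of $z$. So with probability at least $1/2$, all $n$ rounds are played, and each costs more than $10^{-4}$ by Lemma 1. This proves the adaptive bound. Against a deterministic algorithm, the adversary can simulate the interaction in advance, which proves the deterministic bound.

For Theorem 2, take $n=\lfloor\sqrt\kappa/5\rfloor$ and $d=12n$. Then $n(2d+1)\le\kappa$, and there is a code of size $4^n$. Before each round, keep a uniformly random quarter of the surviving words. Given the history, the new set misses $\mathcal N(X)$ with probability at least $1/2$. The expected cost of an epoch is therefore at least $10^{-4}n/2$. This distribution does not depend on the algorithm, so averaging gives a fixed request sequence with the required cost. ∎

## B Proofs for Sections 4.1 and 4.2

We first record a way of dividing time that we use twice.

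**Lemma 6.** *Let $I$ be a finite interval starting at $u$. Let $\rho_t,\sigma_t\ge0$ satisfy $|\rho_t-\rho_{t-1}|\le\sigma_t$ for $t>u$. Then $I$ can be partitioned into intervals $P$, called pieces, with numbers $R_P$ such that $\sum_PR_P=O(\sigma(I)+\rho_u)$. Each piece has one of two forms:*

- *$P=\{t\}$ and $\rho_t=R_P=0$.*
- *$R_P$ is a scale, $R_P/4<\rho_t\le R_P/2$ at the first time of $P$, and either $P$ is a singleton or $\sigma(P)\le R_P/1000$. In particular, $R_P/5\le\rho_t\le R_P$ throughout $P$.*

*Proof.* At the first uncovered time, choose $R_P$ as specified. If it is positive, take the longest interval with $\sigma(P)\le R_P/1000$, or a singleton if there is none. For each such piece other than the last piece of $I$, the sum of $\sigma_t$ over the piece and the next step exceeds $R_P/1000$. Each step is counted at most twice. The last piece has $R_P\le4(\rho_u+\sigma(I))$. ∎

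### B.1 Proof of Lemma 2

In every metric space, the work function algorithm for the $k$-server problem moves at most $\gamma=4k-2$ times the offline optimum, with no additive term (Koutsoupias and Papadimitriou, 1995; Emek et al., 2010). Let the anchors be its servers. Pass it the point $v_t$ with probability $p_t=\min\{1,\alpha_t\bar r_t\}$, where $\bar r_t=\operatorname{dist}(v_t,A_{t-1})$.

Let $U$ be its expected total movement. Then $\mathbb E\sum_tp_t\bar r_t\le U$. Since $(1-p_t)\alpha_t\bar r_t^2\le p_t\bar r_t$, we have $\mathbb E\,s([T])\le2U$.

Let $e_t$ be the distance from $v_t$ to the configuration of an optimal chasing solution at time $t$. Considering whether $e_t\le\bar r_t/(4\gamma)$ gives
$$p_te_t\le\frac{p_t\bar r_t}{4\gamma}+4\gamma\alpha_te_t^2.$$
An offline $k$-server solution can follow that solution and make a round trip to each passed point. By (1), $\sum_t\alpha_te_t^2\le\mathrm{OPT}$. Hence
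$$U\le\gamma\Big(\mathrm{OPT}+2\,\mathbb E\sum_tp_te_t\Big)\le\frac U2+(\gamma+8\gamma^2)\,\mathrm{OPT}.$$
Rearranging completes the proof. ∎

### B.2 Proof of Lemma 3

**The lists.** The *probes* at time $t$ are $r_t$ and all distances between anchors at times $t-1$ and $t$. Let $W_t$ contain each scale $R$ for which some probe lies in $[R/(40\kappa),40\kappa R]$. Then $|W_t|\le w$ for some $w=O(\log\kappa)$.

We keep a counter for each scale, initially zero, in the manner of Misra and Gries (1982). At time $t$, add $40\kappa s_t$ to every counter in $W_t$. Then subtract from all counters, truncating at zero, the smallest $\mu_t\ge0$ that leaves at most $m=\lceil40\kappa w\rceil$ of them positive. The subtraction lowers their sum by at least $m\mu_t$, so $\mu([T])\le s([T])$.

Let $L_t^0$ consist of $W_t$ and the scales with positive counters. Let $L_t$ contain all scales within a factor $10$ of a member of $L_t^0$. The size bound and part (a) follow.

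**The offline solution.** We modify each server $y_t$ of an optimal solution separately, keeping the requests that it serves. Apply Lemma 6 with
$$\rho_t=\operatorname{dist}(y_t,A_t),\qquad\sigma_t=s_t+\mu_t+\|y_t-y_{t-1}\|.$$
Note that $\rho_1\le\sigma_1$. Pieces with $R_P=0$ are left unchanged.

Consider a piece $P$ with scale $R$, and let $a^i$ be the anchor nearest to the server at its start. Throughout $P$, we have $R/5\le\|y_t-a_t^i\|\le R$. If $R\in L_t^0$ throughout, leave the piece unchanged. Otherwise let $t^*$ be the last time in $P$ with $R\notin L_{t^*}^0$. Replace $y_t$ by $a_t^i$ from the start of $P$ through $t^*$.

Whenever the modified server is not at an anchor, we have $R\in L_t^0$ and $\rho_t\in[R/5,R]$. This gives the list property in (b). The additional movement is at most $s([T])+2\sum_PR_P=O(\mathrm{OPT}+s([T]))$.

It remains to bound the service cost. The counter of $R$ is zero at $t^*$, so
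$$\sum_{t\in P,\ t\le t^*,\ R\in W_t}40\kappa s_t\le\mu(P).\tag{3}$$
Consider a request $t\le t^*$ in $P$ that this server serves, and put $e=\|v_t-a_t^i\|$. There are four cases.

- If $e\le R/(10\kappa)$, then $\|y_t-v_t\|\ge R/10$. By (1), $f_t(a_t^i)\le f_t(y_t)$.
- If $e\ge2\kappa R$, then $\|y_t-v_t\|\ge\kappa R$. By (1) and (2), $f_t(a_t^i)\le4f_t(y_t)$.
- If $e$ lies between these bounds and $r_t\ge e/2$, then $R\in W_t$ and $f_t(a_t^i)\le4\kappa s_t$. By (3), these requests cost at most $\mu(P)$ in total.
- Otherwise, some anchor has distance in $[e/2,3e/2]\subseteq[R/(20\kappa),3\kappa R]$ from $a_t^i$.

We show that the last case cannot occur. Since $R\notin W_{t^*}$, this distance between anchors first leaves $[R/(40\kappa),40\kappa R]$ at some time $t'\in(t,t^*]$. At every step of $(t,t']$, the scale $R$ belongs to the set $W$ for that step, and over these steps the anchors move at least $R/(40\kappa)$. Thus (3) gives $\mu(P)\ge R$. But $P$ is not a singleton, so $\mu(P)\le R/1000$, a contradiction.

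Summing over pieces and servers completes the proof. ∎

### B.3 Proof of Lemma 4

We adapt the work function argument for metrical task systems (Borodin et al., 1992) to moving states. Denote the trajectories by $Z_t^i$. Let $d_t(i,i')=\|Z_t^i-Z_t^{i'}\|$ and $\delta_t=\max_i\|Z_t^i-Z_{t-1}^i\|$. Starting from $G\equiv0$, define
$$G_t(i)=2\delta_t+\min_{i'}\big\{G_{t-1}(i')+\phi_t(Z_t^{i'})+d_t(i',i)\big\}.$$
Each $G_t$ is $1$-Lipschitz for $d_t$. Since $d_t\ge d_{t-1}-2\delta_t$, it follows that $G_t\ge G_{t-1}$.

The algorithm chooses $i_t$ to attain the minimum for $i=i_{t-1}$. Its cost at time $t$ is at most
$$\delta_t+G_t(i_{t-1})-G_{t-1}(i_t)\le\delta_t+2\sum_i\big(G_t(i)-G_{t-1}(i)\big)+G_{t-1}(i_{t-1})-G_t(i_t).$$
The total through time $t$ is therefore at most $\Delta+2\sum_iG_t(i)$.

Unroll the recursion along a switching path of cost $V$. The terms $2\delta_t$ add $2\Delta$. Measuring each switch one step early adds at most $\Delta$. A final switch to $i$ adds at most $2\Delta$. Hence $G_t(i)\le V+5\Delta$, which proves the claim. ∎

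### B.4 Proof of Lemma 5

Let $\ell_t(e,\omega)$ be the expected cost at time $t$ of candidate $e$ given seed $\omega$, and let $D_e$ be its radius. Below, $\int$ denotes summation over candidates and expectation over seeds.

We maintain a density $p_t(e,\omega)$ with $\int p_t\le1$, which is zero on candidates that have not started. For a parameter $\lambda$, set $q_t=p_{t-1}$ on old candidates and $q_t=\lambda/(ND_e)$ on new ones, and put
$$p_t=q_t\exp\big((\lambda-\ell_t)/D_e\big).$$
The total mass is continuous and nondecreasing in $\lambda$, and is at most $1$ at $\lambda=0$. Let $\lambda_t$ be the largest $\lambda\in[0,\phi_t(0)]$ for which it is at most $1$. Assign any remaining mass to the origin. If there is any, then $\lambda_t=\phi_t(0)$.

The algorithm follows a sample from this distribution. It couples consecutive samples maximally, and independently of the candidates' internal randomness. A switch can be routed through the origin, so the expected cost at time $t$ is at most
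$$\int p_t\ell_t+\Big(1-\int p_t\Big)\lambda_t+\int D_e|p_t-p_{t-1}|.\tag{4}$$
By the inequality $1-e^x\le-x$ and the definition of $q_t$,
$$D_e(p_t-q_t)\le p_t(\lambda_t-\ell_t),\qquad\int D_e(q_t-p_{t-1})\le\lambda_t.$$
Let $\Psi_t=\int D_ep_t$. The first two terms of (4) then total at most $2\lambda_t-(\Psi_t-\Psi_{t-1})$. The same inequalities give $\int D_e(p_t-p_{t-1})_+\le2\lambda_t$. Since $\Psi$ starts at zero and is nonnegative, the total weighted decrease is at most the total weighted increase. Summing (4) proves (a).

For (b), let $\Lambda_u=\sum_{t\in P,\,t\ge u}\lambda_t$. The mass of the specified candidates at the end of $P$ is at most $1$, so
$$1\ge\frac{e^{-\beta-V/D}}N\sum_{u\in P}\frac{\lambda_u}De^{\Lambda_u/D}\ge\frac{e^{-\beta-V/D}}N\big(e^{\lambda(P)/D}-1\big).$$
The second inequality follows by telescoping $(\lambda_u/D)e^{\Lambda_u/D}\ge e^{\Lambda_u/D}-e^{\Lambda_{u+1}/D}$. Rearranging proves (b). ∎

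## C Proof of Theorem 3

We first prove a more general statement suited to induction. Fix the solution $Y$ from Lemma 3. Consider a call $\mathrm{Chase}_h(J,\iota,Q,c)$, an interval $I\subseteq[T]$ beginning at its starting time $u_0$, and any assignment $j:I\to[k]$. Define
$$H_t=\begin{cases}\min\{c_t,f_t(y_t^{j(t)})\},&j(t)\in J,\\ c_t,&j(t)\notin J,\end{cases}\qquad\rho_t=\max_{j\in J}\|y_t^j-a_t^{\iota(j)}\|,$$
with $\rho_t=0$ if $J=\emptyset$, and
$$\sigma_t=s_t+\|Y_t-Y_{t-1}\|+\alpha_t\|y_t^{j(t)}-v_t\|^2+H_t/\Gamma.$$
Let $\pi_t(Q)$ count the pairs $i<i'$ with $\|a_t^i-a_t^{i'}\|\le2Q$.

**Proposition 1.** *Let $h\le k+\binom k2$. Suppose that for all $t\in I$:*

*(i) $\rho_t\le Q$;*

*(ii) $\operatorname{dist}(y_t^j,A_t)\ge Q/250$ for every $j\notin J$;*

*(iii) $|J|+\pi_t(Q)\le h$.*

*Then the expected cost of the call on $I$ is $O\big(\Gamma(\sigma(I)+\rho_{u_0})\big)$.*

*Proof.* We use induction on $h$. The hidden constant grows at each level, and the number of levels depends only on $k$. If $J=\emptyset$, the cost is $H(I)\le\Gamma\sigma(I)$. By (iii), this covers $h=0$.

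Otherwise apply Lemma 6 to $\rho_t$ and $\sigma_t$. By Lemma 5(a), it suffices to show that every piece satisfies
$$\lambda(P)=O\big(\Gamma(R_P+\sigma(P))\big).\tag{5}$$
If $R_P=0$, then $\lambda_t\le\phi_t(0)\le H_t$, and (5) holds. So let $R=R_P>0$. By (i), $R<4Q$.

We claim that $R\in L_t$ throughout $P$. Take a server attaining $\rho_t\in[R/5,R]$. If its distance to the anchors is at least $R/10$, apply Lemma 3(b). Otherwise its nearest anchor and its attached anchor have distance in $[R/10,2R]$, and Lemma 3(a) applies. Thus candidates of scale $R$ start at every time in $P$.

Their radius is $O(R)$, and the number $N$ of candidates started per step satisfies $\ln(N+1)=O(\log\kappa)=O(\Gamma)$. If $P=\{t\}$, then Jump costs at most $kR+H_t$, and Lemma 5(b) gives (5).

We may now assume that $\sigma(P)\le R/1000$. Fix any $u\in P$, and let $P'$ be the part of $P$ from $u$ onward. By Lemma 5(b), it suffices to find a candidate of scale $R$, started at $u$, that has expected cost $O(\Gamma R)$ on $P'$ for a set of seeds of probability $e^{-O(\Gamma)}$.

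**Case 1: every $y^j$ with $j\in J$ is within $R/200$ of an anchor at the start of $P$.** Let $\iota'(j)$ be such an anchor. Then $\|y_t^j-a_t^{\iota'(j)}\|\le R/100$ throughout $P$. The call made by Reattach$(\iota')$ therefore satisfies (i). It satisfies (ii) because $R/100\le Q$.

At any $t\in P$, the server attaining $\rho_t$ has old and new anchors at distance between $\rho_t-R/100>2R/100$ and $\rho_t+R/100\le2Q$. Hence $\pi_t(R/100)\le\pi_t(Q)-1$, which gives (iii).

By induction, the call costs $O(\Gamma R)$. The offset $A_t^{\iota'}-A_t^\iota$ has norm at most $2kR$ and total movement $O(R)$. So the candidate stays within its radius and costs $O(\Gamma R)$.

**Case 2: some $y^b$ with $b\in J$ is farther than $R/200$ from every anchor at the start of $P$.** We use Learn$(b)$. Throughout $P$, we have $\operatorname{dist}(y_t^b,A_t)\ge R/250$. Let $S=\{t\in P':j(t)=b\}$. For $t\in S$, we have $R/250\le\|y_t^b-v_t\|+r_t$. Squaring, multiplying by $\alpha_t$ and summing gives
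$$\alpha(S)\le2\cdot250^2\,\sigma(P)/R^2\le125/R.\tag{6}$$

*Step 1: there are few cells, and the retained weight is small.* We exhibit a switching path for the backup. Start from $\iota$. Whenever the anchor assigned to $j$ is more than $3\operatorname{dist}(y_t^j,A_t)$ from $y_t^j$, replace it by the nearest anchor. The new anchor is within $2R$ of $a_t^{\iota(j)}$, so the two were within $3R$ at time $u$. The resulting maps are therefore available to the backup.

The length of a switch is at most twice the decrease that it causes in the distance from $y_t^j$ to its assigned anchor. That distance starts at no more than $R$ and increases by at most $\sigma(P)$ in total. Hence the path has movement $O(R)$.

If $j(t)\in J$, its assigned anchor is within $4\|y_t^{j(t)}-v_t\|+3r_t$ of $v_t$. By (1), the path then pays at most $25\kappa\sigma_t$ for service. If $j(t)\notin J$, it pays at most $c_t=H_t\le\kappa\sigma_t$.

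Lemma 4 applies with $w\le k^k$ and $\Delta=O(R)$, so the backup costs $O(\kappa R)$ on $P'$. Thus $P'$ meets $O(\kappa)$ cells.

Requests with $r_t>\epsilon R$ have total weight at most $1/(\epsilon^2R)$. For each cell and each anchor, the other retained requests have total weight at most $(\epsilon^{-2}+125)/R$. Since $\epsilon^{-2}=O(\kappa)$, the total retained weight is $O(\kappa^2/R)$. We fix $B$ so that it is at most $M$.

*Step 2: the filter is safe outside a few cells.* Call a cell *calm* if the sum of $\sigma_t$ over its intersection with $P'$ is at most $\epsilon R$. At most $1/\epsilon$ cells are not calm. We require the seed to flag exactly these among the cells meeting $P'$. This has probability at least
$$\kappa^{-1/\epsilon}(1-1/\kappa)^{O(\kappa)}=e^{-O(\Gamma)}.$$

Suppose $t\in S$ is neither retained nor a backup step. By (6), $\alpha_t\le125/R$. Hence $r_t\le\epsilon R$, and the earlier requests in its cell with the same nearest anchor $i$ have total weight greater than $1/(\epsilon^2R)$. In particular, $t$ is not first in its cell, so the cell is calm.

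Summing over those earlier requests $\tau$ gives
$$\sum_\tau\alpha_\tau\|y_\tau^{j(\tau)}-a_\tau^i\|^2\le2\sigma(P)\le R.$$
So for one of them, server $j'=j(\tau)$ was within $\epsilon R$ of anchor $i$. By calmness, it is within $2\epsilon R<R/1000$ of that anchor at time $t$. Server $b$ is farther than this from every anchor. By (ii) and $R<4Q$, so is every server outside $J$. Therefore
$$j'\in J\setminus\{b\},\qquad\|y_t^{j'}-v_t\|\le3\epsilon R.\tag{7}$$
We reassign request $t$ to $j'$.

*Step 3: the perceptron serves the retained requests.* A position in the interval of a retained request $t\in S$ is a *mistake* for $x$ if
$$f_t(x)>2f_t(y_t^b)+\kappa\epsilon^2\alpha_tR^2.$$
At a mistake, convexity and (1) give
$$\Big\langle\frac{\nabla f_t(x)}{\|\nabla f_t(x)\|},\,x-y_t^b\Big\rangle\ge\frac{f_t(x)/2}{2\sqrt{\kappa\alpha_tf_t(x)}}\ge\frac{\epsilon R}4.$$
Since $y_t^b\in\mathcal B$, a step made there lowers $\|x-y_t^b\|^2$ by at least $\epsilon^2R^2/16$. This squared distance starts at no more than $R^2$, and the movement of $y^b$ raises it by at most $8R\,\sigma(P)\le0.008R^2$ in total. A run that steps only at mistakes therefore makes at most $n$ steps.

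Let $\delta=1/(\kappa R)$ and $\xi_0=0$. Given $\xi_1<\dots<\xi_l$, consider the positions after $\xi_l$ that are mistakes for the point obtained after these $l$ steps. If their measure is less than $\delta$, stop and require $\nu=l$. Otherwise require $\xi_{l+1}$ to lie in their initial portion of measure $\delta$.

This process stops at some $l\le n$. By Step 1, all the positions involved lie in $[0,M]$. The requirements thus hold with probability at least
$$\frac1{n+1}\Big(\frac\delta M\Big)^n=\frac{(B\kappa^3)^{-n}}{n+1}=e^{-O(\Gamma)},$$
independently of the flags.

When they hold, the positions that are mistakes for the current point have total measure at most $(n+1)\delta$. Let $m_t$ be the part of this measure in the interval of request $t$. By (2), every $x\in\mathcal B$ satisfies $f_t(x)\le2f_t(y_t^b)+32\kappa\alpha_tR^2$. The value $f_t(x_t)$ is at most the average of $f_t(x)$ over the interval. Hence, for retained $t\in S$,
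$$f_t(x_t)\le2f_t(y_t^b)+\kappa\epsilon^2\alpha_tR^2+32\kappa R^2m_t.\tag{8}$$

*Step 4: the recursive call is cheap.* Fix a seed meeting the requirements of Steps 2 and 3. The prices $c_t'$ are then deterministic. The recursive call has one fewer server and ceiling $\min\{Q,R\}$, so it satisfies (i)–(iii). Let $H_t'$ and $\sigma_t'$ be its quantities for the assignment modified in Step 2.

At backup steps, $H_t'=0$. At other steps outside $S$, $H_t'\le H_t$. At the remaining steps, use (8) if the request is retained, and (7) with (1) if it is not. Together with (6), this gives
$$H'(P')\le2H(P')+9\kappa\epsilon^2R^2\alpha(S)+32(n+1)R=O(\Gamma R).$$
Reassignment adds at most $9\epsilon^2R^2\alpha(S)\le R$ to the squared-distance terms. Hence $\sigma'(P')=O(R)$. By induction, the recursive call has expected cost $O(\Gamma R)$.

Finally, we total the cost of Learn$(b)$. Its displacement is at most $4kR$ at backup steps and at most $4K_{h-1}R+3R$ otherwise, so it stays within its radius. Outside backup steps, its service cost is exactly that of the recursive call. The point $x_t$ changes at most $n$ times, so the displacement of server $b$ contributes $O(nR)$ movement.

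Each flagged cell adds $O(R)$ for switching to the backup and back. By the definition of a cell, the backup itself pays less than $R$ over that cell's backup steps. There are at most $1/\epsilon$ flagged cells. The total expected cost is therefore $O(\Gamma R)$, which proves (5). ∎

We can now prove Theorem 3. Apply Proposition 1 to the top-level call with $I=[T]$, assigning each request to its best server in $Y_t$. Conditions (i)–(iii) hold because $Q=\infty$, $J=[k]$ and $h=k+\binom k2$. Also $\rho_1\le\sigma_1$. By (1) and Lemma 3,
$$\sigma([T])=O\big(\mathrm{OPT}+s([T])\big).$$
The true movement exceeds the movement of the displacement by at most $s([T])$. Thus, conditionally on the anchors, the expected cost is $O(\Gamma(\mathrm{OPT}+s([T])))$. Taking expectations and applying Lemma 2 completes the proof. ∎
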